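# Clipping-Induced Plasticity Loss: Under SingularClip, Learning Time Expands to Fill the Clipping Period

Claude

*Autonomous unpublished manuscript*

## Abstract

SingularClip protects plasticity by periodically clipping the singular values of each weight matrix to $[1/c,c]$. We ask what many repetitions of this intervention do to a network. For two-layer linear networks under gradient flow, we prove that they can cause plasticity loss while restoring good conditioning every time. On random orthogonal teachers of gain $s>\max(c^2,\sqrt2)$, half of the tasks eventually stall for all but $O(\log^2T)$ of the clipping period $T$, however long that period is. The long-run online loss tends to exactly $s^2/4$ as $T\to\infty$, whereas a generic wide network without clipping attains $O(1/T)$. For networks with any number of inputs and hidden units at least the number of outputs, and for large gain, $n$ clips on one task delay the learning of its reversal by $\Omega(n)$. Giving the two layers disjoint clipping intervals removes both effects.

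## 1 Introduction

Networks trained on a long sequence of tasks often become slower at learning. Kastner et al. (2026) trace one form of this *plasticity loss* to anisotropic weights. In a two-layer linear network, they bound the time needed to populate a weak direction from below by the logarithm of the condition number. Their remedy, SingularClip, periodically moves every singular value into $[1/c,c]$. The case $c=1$ is the periodic orthogonalization of Han et al. (2026).

Both works analyze a single application of their operator. A continual learner applies it indefinitely, each time to weights shaped by all the earlier applications. It is therefore natural to ask: *does a network that is clipped forever remain plastic?*

We show that it need not, even when the inputs, the teachers and the clipped weights are all isotropic. We call this *clipping-induced plasticity loss*. Upper clipping depletes the imbalance between the layers, which gradient flow conserves and needs in order to pass saddles quickly. Lower clipping can replenish it, but only when a period ends before its task is learned. Together they hold the network at the point where the learning time equals the period. Longer training on each task does not help.

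Section 2 describes the setting and Section 3 explains the mechanism. Section 4 states the two main theorems, Section 5 gives a remedy, and Section 6 discusses earlier work. The appendices contain the proofs.

## 2 Plasticity in Two-Layer Linear Networks

**Model and tasks.** The network is $x\mapsto W_2W_1x$, with $W_1\in\mathbb R^{r\times d}$, $W_2\in\mathbb R^{K\times r}$ and $K\le\min(d,r)$. Inputs are white, so a teacher $Y$ gives the squared loss $L=\frac12\|Y-W_2W_1\|_F^2$. A teacher has *gain* $s$ if $YY^\top=s^2I$.

**Training.** A *period* consists of gradient flow for time $T$, followed by clipping the singular values of both layers to $[1/c,c]$, where $c\ge1$. We use the thin SVD, with any fixed measurable choice at rank-deficient matrices. In analogy with the online accuracy of Kastner et al., we measure plasticity in period $n$ by the *online loss* $\bar L_n=\frac1T\int_0^TL\,dt$.

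**Imbalance.** Gradient flow conserves $\Delta=W_1W_1^\top-W_2^\top W_2$ on every task (Arora et al., 2018; Du et al., 2018). The following consequence is known (Min et al., 2021).

**Proposition 2.1.** *If $\Delta$ has $K$ eigenvalues at most $-\mu<0$, then gradient flow satisfies $L(t)\le e^{-2\mu t}L(0)$ for every teacher.*

If $r\ge d+K$, then $[W_1,W_2^\top]$ has full column rank for almost every initialization, and Sylvester's law of inertia gives such a $\mu$. Left alone, this network never loses plasticity: its online loss is $O(1/T)$ on any bounded sequence of teachers.

## 3 Clipping-Induced Plasticity Loss

Clipping applies the same function to both Gram matrices, and so tends to bring them together.

**Proposition 3.1.** *If all singular values of both layers are at least $\sigma\ge1/c$, then clipping multiplies $\|\Delta\|_F$ by at most $\min(1,c^2/\sigma^2)$.*

We illustrate the consequences informally for $d=K=1$ and teachers $\pm s$ with $s>c^2$. The layers are vectors $u,v\in\mathbb R^r$. With $p=u+v$, $q=u-v$ and residual $e=Y-v^\top u$, the flow is $\dot p=ep$, $\dot q=-eq$. Write $\|\Delta\|_F\asymp|p||q|=e^{-x}$.

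A network that has fit $-s$ has $|q|\asymp1$ and $|p|\asymp e^{-x}$, so it needs time about $x/s$ to learn $+s$. Each learned task is followed by a clip that raises $x$ by about $\log(s/c^2)$. The learning time therefore grows steadily.

Once $x$ slightly exceeds $sT$, the period ends with $|p|\asymp e^{sT-x}$ and $|q|\asymp e^{-sT}$. Lower clipping rescales to $|p|\asymp1$, which replaces $x$ by about $2sT-x$. This only reflects $x$ about $sT$, so the learning time stays near $T$.

## 4 Theoretical Analysis of Repeated Clipping

We first draw a new task in every period. Call a task a *flip* if, when it starts, $\det Y$ and $\det(W_2W_1)$ have opposite signs, counting zero as positive.

**Theorem 4.1.** *Let $d=K\le r$ and $s>\max(c^2,\sqrt2)$. Let the teachers be $sO_n$, with $O_n$ independent and uniform on $O(d)$. There are $C,T_0$, depending only on $d,r,s,c$, such that for every $T\ge T_0$ and every initialization, almost surely*
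$$\limsup_{N\to\infty}\left|\frac1N\sum_{n=1}^N\bar L_n-\frac{s^2}4\right|\le\frac{C\log^2T}{T}.$$
*Moreover, outside a set of tasks of upper density at most $C/T$, every flip has $L(t)\ge s^2/2-1/T$ for all $t\le T-C\log^2T$.*

Half of the tasks are flips, and $s^2/2$ is the cost of missing one direction of the teacher entirely. Extra width does not change the limit.

For the values $c=2$ and $c=4$ used by Kastner et al., the hypothesis is just $s>c^2$. It says that fitting a task takes the weights out of the clipping interval.

This threshold is sharp. Suppose $c^{-2}<s<c^2$, and start with a sufficiently small $\Delta$ that has $K$ negative eigenvalues. For large $T$, Proposition 2.1 and Lemma A.1(b) show that every period ends with all singular values close to $\sqrt s$. The clip then never acts, and the online loss is $O(1/T)$.

Theorem 4.1 concerns square teachers and one missing direction. The next result covers rectangular teachers, and shows that all directions can stall together. Here the clips occur within a single task, as they do in reinforcement learning.

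**Theorem 4.2.** *For all $K$ and $c$ there is $s_0$ such that the following holds for all $s\ge s_0$, all $d,r\ge K$ and all $T\ge\log(s/c^2)/s$. Start from clipped weights and train for $n\ge1$ periods on a teacher $Y$ of gain $s$. Assume that $L\le c^4/2$ just before the clip that ends the first period. Now switch to the teacher $JY$, where $J$ is symmetric and orthogonal with $k\ge1$ negative eigenvalues, and continue to clip. At time $t$ after the switch,*
$$L(t)\ge\frac{ks^2}2\Big(1-(c^2/s)^{n/8}\Big)^2\qquad\text{whenever}\qquad t\le\frac{n\log(s/c^2)}{32s}.$$

Swapping two outputs gives $k=1$. Reversing the task gives $k=K$, and the network then does essentially no better than the zero predictor for a time proportional to $n$. Without clipping, the bound of Proposition 2.1 does not deteriorate with the time spent on $Y$. Thus clipping can create a primacy bias, the kind of failure that resets were introduced to cure (Nikishin et al., 2022).

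## 5 Staggered Clipping: Restoring the Imbalance

Both failures depend on the layers sharing an interval. Fix $\omega>c$, and clip $W_1$ to $\omega^{-1}[1/c,c]$ and $W_2$ to $\omega[1/c,c]$. Both condition numbers, and the operator norm of $W_2W_1$, are still at most $c^2$ after a clip.

**Proposition 5.1.** *Let $\mu=\omega^2/c^2-c^2/\omega^2$. In the period after a staggered clip, every teacher $Y$ has online loss at most $(\|Y\|_F+\sqrt Kc^2)^2/(4\mu T)$.*

*Proof.* The quadratic form of $\Delta$ is at most $-\mu$ on unit vectors in the row space of $W_2$, which has dimension $K$. Integrate the bound of Proposition 2.1. ∎

## 6 Related Work

Kastner et al. (2026), Han et al. (2026) and Rosseau et al. (2026) argue that nearly isometric layers preserve plasticity. Lewandowski et al. (2024) give evidence that deep linear networks remain trainable without intervention. Wang et al. (2026) construct checkpoints that cannot learn although structural diagnostics rate them favourably. Joudaki et al. (2025) describe plasticity loss as trapping in invariant manifolds of frozen or cloned units. In Theorem 4.1 the slow states are produced by the remedy itself, from every initialization.

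Convergence rates in terms of conserved quantities are due to Min et al. (2021) and, for general Polyak–Łojasiewicz losses, Zhang and Peyré (2026). Proposition 5.1 is a direct application of that idea. Weight decay is known to shrink the imbalance (Kunin et al., 2021).

The closest obstructions concern exactly balanced networks. They cannot change the sign of their determinant (Razin and Cohen, 2020), and they stall on reversal tasks (Braun et al., 2022). Our contribution is to determine how close to balance two-sided clipping holds a network, and what this costs. The proofs use the sum and difference variables of Ye and Du (2021) and a Riccati reduction in the manner of Fukumizu (1998).

## 7 Conclusion

Repeated singular value clipping can keep every layer well conditioned while making the learning time as long as the clipping period. Staggering the intervals prevents this in two-layer linear networks.

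Our results assume white inputs, isotropic teachers, squared loss and exact gradient flow, and the constants are not optimized. Finite steps, noise and normalization alter the conservation law. The theorems therefore do not contradict the experiments of Kastner et al., and we have not tested staggered clipping empirically.

# APPENDICES

- Appendix A gives basic estimates and proves Propositions 2.1 and 3.1.
- Appendix B proves Theorem 4.1.
- Appendix C proves Theorem 4.2.

## A Basic Estimates

**Normalization.** Divide weights by $c$ and teachers by $c^2$, and multiply time by $c^2$. The clipping interval becomes $[a,1]$ with $a=c^{-2}$. The hypothesis of Theorem 4.1 becomes $s>1$ and $s^2>2a^2$. We use these units from now on.

**Notation.** We write $\|\cdot\|$ for the operator norm, and $\sigma_i(\cdot)$ for singular values in decreasing order. Put
$$U=W_1,\quad V=W_2^\top,\quad P=V^\top U,\quad E=Y-P,\quad A=UU^\top,\quad B=VV^\top,\quad\delta=\|\Delta\|_F.$$
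Then $\Delta=A-B$, and the flow is
$$\dot U=VE,\qquad\dot V=UE^\top,\qquad\dot E=-V^\top VE-EU^\top U.$$
A prime marks a value just after the next clip. Differential inequalities for norms and singular values hold almost everywhere.

**Lemma A.1 (Flow estimates).**

(a) *$\|E\|$ and $\|E\|_F$ decay at exponential rate at least $\sigma_K(V)^2$.*

(b) *$\sigma_K(P)-\|\Delta\|\le\sigma_i(V)^2\le\|P\|+\|\Delta\|$. If $d=K$, the same holds for $U$.*

(c) *Over any time interval, each singular value of $[U,V]$ changes by a factor of at most $\exp\int\|E\|$.*

(d) *Let $(\bar U,\bar V)$ be another solution for the same teacher, at Frobenius distance $\zeta$. Then $\dot\zeta\le\max(\|E\|,\|\bar E\|)\zeta$, and also $\dot\zeta\le(\|\bar E\|+\zeta^2/16)\zeta$.*

*Proof.* (a) Pair $\dot E$ with the top singular vectors of $E$, or with $E$ itself.

(b) We have $PP^\top=(V^\top V)^2+V^\top\Delta V$. A unit eigenvector $v$ of $V^\top V$ with eigenvalue $\mu$ therefore satisfies
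$$\big|\mu^2-|P^\top v|^2\big|\le\mu\|\Delta\|.\tag{1}$$
Hence $\big|\mu-|P^\top v|\big|\le\|\Delta\|$. The argument for $U$ is symmetric.

(c) The derivative of $[U,V]$ is $[U,V]$ times a matrix of norm $\|E\|$.

(d) Put $u=U-\bar U$ and $v=V-\bar V$. Expanding about the midpoint of the two solutions gives $\zeta\dot\zeta=\langle v^\top u,E+\bar E\rangle-\|E-\bar E\|_F^2$. The nuclear norm of $v^\top u$ is at most $\zeta^2/2$, which gives the first bound. For the second, also use $\zeta^2\xi/2-\xi^2\le\zeta^4/16$ with $\xi=\|E-\bar E\|_F$. ∎

In particular, throughout a period that starts from clipped weights with a teacher of gain $s$,
$$\|\Delta\|\le1,\qquad\|E\|\le s+1,\qquad\|U\|^2,\|V\|^2\le2s+3.$$

*Proof of Proposition 2.1.* Since $B\succeq-\Delta$, we have $\sigma_K(V)^2\ge\mu$ at all times. Apply Lemma A.1(a). ∎

We also need a standard commutator bound. In eigenbases of symmetric matrices $G_1,G_2$ with eigenvalues $\lambda_i,\mu_j$, the entries of $\phi(G_1)X-X\phi(G_2)$ are $(\phi(\lambda_i)-\phi(\mu_j))X_{ij}$. So if $|\phi(\lambda_i)-\phi(\mu_j)|\le\kappa|\lambda_i-\mu_j|$ for all $i,j$, then
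$$\|\phi(G_1)X-X\phi(G_2)\|_F\le\kappa\|G_1X-XG_2\|_F.\tag{2}$$

*Proof of Proposition 3.1.* Apply (2) to $A,B$ with $X=I$ and $\phi(\xi)=\min(\xi,1)$. Both spectra lie in $\{0\}\cup[\sigma^2,\infty)$, where $\phi$ has Lipschitz constant at most $\min(1,\sigma^{-2})$. ∎

## B Proofs for Random Task Streams

Here $d=K$. The letter $C$ denotes constants that depend only on $d,r,s,a$ and may change between occurrences. We take $T$ large.

Let $\Pi_U,\Pi_V$ be the projectors onto the column spaces, and set
$$\theta=\|\Pi_U-\Pi_V\|_F,\qquad x=\log(1/\delta),\qquad z=\log(1/\theta),\qquad\tau=sT,\qquad\lambda=(s+1)/2.$$
The values $x,z=\infty$ are allowed. A *state* is a pair of clipped layers. It is *flat* if all its singular values equal $1$, in which case $x=z$. A task is *learned* once $\|E\|\le(s-1)/4$.

If the singular values of $U,V$ lie in $[1/C,C]$, then
$$\theta\asymp\sigma_{d+1}([U,V]),\tag{3}$$
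with both sides zero when $r=d$. Indeed, we may replace $U,V$ by orthonormal bases. The singular values are then $\sqrt{1\pm\cos\theta_i}$, where $\theta_i$ are the principal angles. Note also that clipping full-rank layers does not change $\theta$.

### B.1 Approaching Balance

**Lemma B.1.** *Every state has $\theta\le\delta/a^2$, and every period has $\delta'\le\delta+\theta'$. If $\delta\le(s-1)/4$ and the task is learned, then the next state is flat and $\delta'\le\delta/\lambda$.*

*Proof.* For the first claim, apply (2) to the indicator of $(0,\infty)$. For the second, write $A'=\phi(A)+a^2\Pi_{U'}$ with the $1$-Lipschitz function $\phi(\xi)=\mathrm{clip}(\xi,a^2,1)-a^2$, and likewise for $B'$. For the third, Lemma A.1(b) makes all squared singular values at least $\lambda>1$, so Proposition 3.1 applies. ∎

**Lemma B.2 (Easy tasks).** *For every state there is a set of teachers of probability at least $1/C$, called easy, with the following properties. An easy task has $\theta'\asymp\theta$. For each $x_0$ there is $k_0$ such that, for large $T$, any $k_0$ consecutive easy tasks lead to a flat state with $x\ge x_0$.*

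*Proof.* Let $O_0$ be an orthogonal polar factor of $P$. Since $\|P\|\le1<s$, we have $\|sO_0-P\|\le s$. Call $sO$ easy if $\|O-O_0\|\le\nu$, where $\nu$ is a small constant.

The bound $\sigma_d(V)\ge a/2$ persists for a time $1/C$. For small $\nu$, Lemma A.1(a) then gives $\|E\|\le s-1/C$. From that time on $\sigma_d(P)\ge1/C$, so $\sigma_d(U),\sigma_d(V)\ge1/C$. Thus $\|E(t)\|\le Ce^{-t/C}$. Lemma A.1(c) and (3) give $\theta'\asymp\theta$.

Now consider an exact fit with $\|\Delta\|\le1$. By (1), each squared singular value $\mu$ of either layer satisfies $\mu^2+\mu\ge s^2>a^4+a^2$. So lower clipping is inactive. Both $\min(\xi,1)$ and $(\xi-1)_+$ are nondecreasing, and they sum to $\xi$. The entrywise computation behind (2) therefore gives
$$\delta^2-\delta'^2\ge\|(A-I)_+-(B-I)_+\|_F^2.$$

Suppose the right side vanishes. Then $A$ and $B$ agree on the invariant subspace $\mathcal S=\operatorname{range}(A-I)_+$, and have norm at most $1$ on $\mathcal S^\perp$. But $AB$ has the same nonzero eigenvalues as $PP^\top=s^2I_d$, and $s>1$. So $\dim\mathcal S\ge d$. Since $A,B$ have rank $d$, this forces $A=B$.

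Fix $0<\delta_0\le\min(e^{-x_0},(s-1)/4)$. By compactness, clipping lowers $\delta^2$ by a fixed amount whenever $\delta\ge\delta_0$ and $\|E\|$ is small enough. For large $T$, boundedly many easy tasks thus give $\delta\le\delta_0$. After that, Lemma B.1 applies to each further easy task. ∎

### B.2 Dynamics Near Balance

Consider a period that starts with $\delta$ below a small constant. Replacing $U$ by $UO^\top$ makes the teacher $sI$ and leaves $\Delta$ and the column spaces unchanged. For $p=U+V$ and $q=U-V$, direct substitution gives
$$\dot p=(s-H)p+\tfrac12\Delta q,\qquad\dot q=-(s+H)q+\tfrac12\Delta p,\tag{4}$$
where $H=\frac14(pp^\top+qq^\top)$ and $\Delta=\frac12(pq^\top+qp^\top)$.

Put $\varepsilon(t)=e^{-st}+\delta$. Since $H\succeq0$,
$$\|q\|\le C\varepsilon,\qquad E=sI-\tfrac14p^\top p+O(\varepsilon).\tag{5}$$
For the rest of this appendix, $\sigma_i$ without a matrix argument means $\sigma_i(p)$. Pairing (4) with singular vectors gives
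$$-C\varepsilon^2\sigma_i-C\delta\varepsilon\le\dot\sigma_i-\sigma_i(s-\sigma_i^2/4)\le C\delta\varepsilon.\tag{6}$$

**Lemma B.3 (Growth).** *There is a constant $C_*$ with the following property. Suppose $\delta\le1/C_*$, $t_0\ge C_*$ and $\sigma_i(t_0)>C_*\delta\varepsilon(t_0)$. Let $t_1$ be the first time from $t_0$ on at which $\sigma_i\ge\sqrt s$. Then*
$$t_1\le t_0+\tfrac1s\log_+\tfrac1{\sigma_i(t_0)}+C,\qquad\sigma_i(t)\ge\min\{1,\sigma_i(t_0)e^{s(t-t_0)}\}/C\quad(t\ge t_0).$$
*For $t\ge t_1$ we have $\sigma_i\ge\sqrt s$ and $|\sigma_i-2\sqrt s|\le C(e^{-(t-t_1)/C}+\delta^2)$.*

*Proof.* For large $C_*$, (6) gives $\dot\sigma_i\ge s\sigma_i/2$ while $\sigma_i(t_0)\le\sigma_i\le\sqrt s$. So $\sigma_i^2$ and $\delta\varepsilon/\sigma_i$ have bounded integrals over $[t_0,t_1]$. The same holds for $\varepsilon^2$, because $\sigma_i(t_0)\ge\delta^2$ implies $t_1-t_0\le C\log(1/\delta)$.

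Dividing (6) by $\sigma_i$ and integrating shows that $\sigma_i(t)\asymp\sigma_i(t_0)e^{s(t-t_0)}$ on this interval. After $t_1$, use $\dot\sigma_i=\frac14\sigma_i(2\sqrt s+\sigma_i)(2\sqrt s-\sigma_i)+O(\varepsilon^2)$. ∎

**A balanced reference.** Let $V_0=V(0)$ and $\mathcal H=\operatorname{range}V_0$, and let $\Pi_\perp$ project onto $\mathcal H^\perp$. At time zero, $\Pi_\perp U=O(\delta)$ and $(V_0^+U)(V_0^+U)^\top=I+O(\delta)$. Let $S$ be the orthogonal polar factor of $V_0^+U(0)$. Then
$$U(0)=V_0S+O(\delta).$$
Because we rotated $U$ by $O^\top$, the matrix $S$ is uniform on $O(d)$ given the past. The task is a flip exactly when $\det S=-1$.

Let $m=d-1$ for a flip and $m=d$ otherwise. Put $\gamma=\sigma_m(I+S)$, with $\gamma=1$ if $m=0$. For $i\le m$ we have $\sigma_i(0)\ge a\gamma-C\delta$. Use $\dot\sigma_i\ge-C\sigma_i-C\delta$ up to time $C_*$, and then Lemma B.3. If $\gamma$ exceeds a large constant times $\delta$, this gives
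$$|\sigma_i(t)-2\sqrt s|\le C(\gamma^{-C}e^{-t/C}+\delta^2)\qquad(i\le m).\tag{7}$$

For a flip, $I+S$ is singular, so $\sigma_d(0)\le C\delta$. Every unit vector $v$ satisfies $v^\top Ev\ge s-|pv|^2/4$. Together with (6), this gives
$$\sigma_d(t)\le C\delta e^{st},\qquad\|E(t)\|\ge s-C\delta^2e^{2st}.\tag{8}$$

### B.3 The Escape Direction

The estimate (8) shows that flips are slow. We also need to show that they are rarely much slower than this, since a premature failure could let lower clipping restore the imbalance.

Fix a flip, and a unit vector $y$ with $Sy=-y$. Identify $\mathcal H$ with $\mathbb R^d$, so that $V_0$ is invertible. Bars denote the solution started at $(V_0S,V_0)$. It has zero imbalance, so (4) gives
$$\bar p=e^{st}\Psi V_0(S+I),\qquad\bar q=e^{-st}\Psi V_0(S-I),$$
where $\dot\Psi=-\bar H\Psi$, $\Psi(0)=I$ and $\|\Psi\|\le1$.

The vector $h_t=\Psi^{-\top}V_0^{-\top}y$ is orthogonal to the range of $\bar p$. It satisfies $\dot h_t=\frac14\bar q\bar q^\top h_t=e^{-2st}\Psi V_0y$. Hence it has a limit $h$, with
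$$|h_t-h|\le e^{-2st},\qquad|V_0^\top h-y|\le\tfrac12.\tag{9}$$
In particular $|h|\asymp1$. Define
$$\beta=|\Pi_\perp\Delta h|/|h|,\qquad\ell=1+\log_+(1/\gamma)+\log_+(\theta/\beta).$$
The last term of $\ell$ is included only for flips with $\theta>0$. When $\delta$ is not small, put $\ell=1$.

**Lemma B.4 (Sublevel sets).** *Consider a uniformly bounded family of holomorphic functions on a fixed neighbourhood of $SO(d)$ in $\mathbb C^{d\times d}$. Suppose each member $F$ is real on $SO(d)$ and has $\max_{SO(d)}|F|\ge1/2$. Then there is $C_0$ such that $\Pr(|F(g)|\le\xi)\le C_0\xi^{1/C_0}$ for all members $F$ and all $\xi>0$, where $g$ is uniform on $SO(d)$.*

*Proof.* We use the following classical estimate (see Carbery et al., 1999). If a smooth real function $\phi$ has $|\phi^{(k)}|\ge1$ on an interval, where $k\ge1$, then $\{|\phi|\le\xi\}$ has length at most $C_k\xi^{1/k}$.

By Montel's theorem the family has compact closure. Each member of the closure is a nonzero analytic function on the connected manifold $SO(d)$. At each point it therefore has a nonzero directional derivative of some order, possibly zero, in an analytic chart. That derivative stays bounded away from zero for nearby points and nearby functions. Apply the estimate along lines, integrate, and take a finite cover. ∎

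**Lemma B.5 (Tail bound).** *Given the past, $\Pr(\ell>u)\le Ce^{-u/C}$ for all $u\ge0$.*

*Proof.* The tail of $\log_+(1/\gamma)$ follows from Lemma B.4. Apply it to $\det(I+S)$ on $SO(d)$, and to $\|\operatorname{adj}(I+S)\|_F^2$ on the other coset.

At time zero, $\Pi_\perp\Delta\Pi_V=(\Pi_\perp U)(\Pi_VU)^\top$ has norm at least $\theta/C$. Let $w$ be a top right singular vector of $\Pi_\perp\Delta V_0^{-\top}$. It depends only on the past, and
$$\beta\ge\theta|F|/C,\qquad F:=w^\top V_0^\top h.$$
Conditionally on a flip, we may sample $S=gDg^\top$, where $De_1=-e_1$ and $g$ is uniform on $SO(d)$ and independent of $D$. Take $y=ge_1$, fix $D$, and regard $F$ as a function of $g$. By (9), $|F|\ge1/2$ when $ge_1=\pm w$. By Lemma B.4, it remains to extend $F$ holomorphically, with a neighbourhood and a bound independent of $D,V_0,w$.

Put $\Theta=\Psi V_0g$, so that
$$F(g)=w^\top ge_1+\int_0^\infty e^{-2st}w^\top V_0^\top\Theta e_1\,dt.$$
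We have $\bar H=\frac12\Theta\dot\Lambda\Theta^\top$, where
$$\Lambda(0)=0,\qquad\dot\Lambda=2\cosh(2st)I+\sinh(2st)(D+D^\top).$$
The matrices $\Lambda,\dot\Lambda$ commute, and $0\preceq\dot\Lambda\preceq2s\Lambda+2I$. Differentiation gives $\frac d{dt}(\Theta^\top\Theta)^{-1}=\dot\Lambda$. Hence $\Theta$ solves the *linear* equation
$$\dot\Theta=-\tfrac12\Theta\dot\Lambda G_g^{-1},\qquad\Theta(0)=V_0g,\qquad G_g=g^\top(V_0^\top V_0)^{-1}g+\Lambda.$$

Use this equation to define $\Theta$ for complex $g$ within a small distance $\nu$ of some $g_0\in SO(d)$. We have $G_{g_0}\succeq I+\Lambda$ and $\|G_g-G_{g_0}\|\le C\nu$, so $\|G_g^{-1}\|\le2$. Since $G_g-\Lambda$ and $\dot\Lambda(I+\Lambda)^{-1}$ are bounded, also $\|\dot\Lambda G_g^{-1}\|\le C$. Therefore
$$\frac d{dt}\operatorname{tr}(\Theta G_{g_0}\Theta^*)=\operatorname{Re}\operatorname{tr}\big(\Theta\dot\Lambda G_g^{-1}(G_g-G_{g_0})\Theta^*\big)\le C\nu\operatorname{tr}(\Theta G_{g_0}\Theta^*).$$
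For small $\nu$ this gives $\|\Theta\|\le Ce^{st}$. The integral defining $F$ then converges uniformly, which gives the required extension. ∎

### B.4 One Period

**Lemma B.6.** *There is a constant $C_1$ such that, whenever $C_1(\ell+|z-x|)\le x\le1.1\tau$, the following hold.*

(i) *We have $z'\le z+C\ell$. For a flip, $z'\le z+C\ell-2(x-\tau)_+$.*

(ii) *If the task is not a flip, or if $z\le\tau-C\ell$, then the next state is flat and $x'\ge x+\log\lambda$.*

(iii) *For a flip, $z'\ge\min(x,\tau)-(z-\tau)_+-C\ell$.*

*Proof.* Take $C_1$ large. Then $\delta\le e^{-C_1}$ is small and $\gamma\ge\delta^{1/C_1}$.

If the task is not a flip, (5) and (7) show that it is learned by time $C\ell\le T$. Lemma A.1(a,b) gives $\int_0^T\|E\|\le C\ell$. Now (i) follows from Lemma A.1(c) and (3), and (ii) follows from Lemma B.1.

For a flip we have $\beta\ge e^{-z-\ell}\ge\delta^{9/8}$. We argue in three steps.

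**1. A nearly conserved area.** Put $t_0=x/(2s+2)\le T$. Then $\varepsilon(t_0)\le2e^{-st_0}\le2\delta^{1/4}$. By Lemma A.1(d), $\|p-\bar p\|\le C\delta^{1/2}$ at $t_0$. By (7), $\sigma_i\ge\frac32\sqrt s$ for $i<d$ and $t\ge t_0$.

Let $\Pi_t$ project onto the complement of the top $d-1$ left singular vectors of $p$. Let $\Pi_*=\Pi_\perp+hh^\top/|h|^2$. The range of $\bar p$ is $\mathcal H\cap h_t^\perp$. So (9) and the spectral gap give, at $t=t_0$,
$$\|\Pi_t-\Pi_*\|\le C\delta^{1/2}.\tag{10}$$

Let $y_t$ be the last right singular vector of $p$, and put $u=py_t$ and $v=\Pi_tqy_t$. Since $\Pi_tp=uy_t^\top$,
$$\Pi_t\Delta\Pi_t=\tfrac12(uv^\top+vu^\top).$$
On this matrix, the quadratic form $Z\mapsto\|Z\|_F^2-(\operatorname{tr}Z)^2$ equals $\frac12|u\wedge v|^2$. On $\Pi_*\Delta\Pi_*$ it equals $2\beta^2+O(\delta^3)$, because $\Pi_\perp\Delta\Pi_\perp=O(\delta^2)$. Whenever (10) holds, we thus have $|u\wedge v|^2=4\beta^2+O(\delta^{5/2})$. As $\beta^2\ge\delta^{9/4}$, this implies
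$$|u\wedge v|\ge\beta.\tag{11}$$

**2. Escape.** Since $|u|=\sigma_d$ and $|v|\le C\varepsilon$, (11) gives $\sigma_d(t_0)\ge\beta/(C\varepsilon(t_0))$. This exceeds $C_*\delta\varepsilon(t_0)$, because $\delta\varepsilon(t_0)^2\le4\delta^{3/2}$. Lemma B.3 with $i=d$ yields
$$\sigma_d(t)\ge\min(1,\beta e^{st})/C\quad(t\ge t_0),\qquad t_1\le\tfrac1s\log\tfrac1\beta+C.\tag{12}$$
Here we continue the flow beyond $T$ if necessary. By (5), (7) and Lemma B.3, the task is learned by time $t_1+C$. This proves (ii).

On $[t_0,t_1]$ we have $\sigma_d\le\sqrt s$, so the spectral gap persists. By (4),
$$\tfrac d{dt}(pp^\top)=2s\,pp^\top-\tfrac12(pp^\top)^2+O(\varepsilon^2).$$
The first two terms commute with $pp^\top$, so $\|\dot\Pi_t\|\le C\varepsilon^2$. The integral of $\varepsilon^2$ over $[t_0,t_1]$ is at most $C\delta^{1/2}$. Hence (10) and (11) hold on the whole interval.

**3. The new angle.** Put $X=qp^+$, so $\|X\|\le C\varepsilon/\sigma_d$. This is small for $t\ge t_1$. It is also small at $t=T$. Indeed, $e^{sT}\ge\delta^{-10/11}$, so (12) gives $\|X\|\le C\delta^{1/4-9/8+10/11}=C\delta^{3/88}$.

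At these times, split $X=X_\parallel+X_\perp$ according to the range of $p$ and its complement. We have $U=\frac12(I+X)p$ and $V=\frac12(I-X)p$. Their column spaces are therefore graphs over the range of $p$, of two small maps whose difference is $2X_\perp(I-X_\parallel^2)^{-1}$. Thus $\theta\asymp\|X_\perp\|$.

In particular $\theta'\le C\varepsilon(T)/\sigma_d(T)$. With (12), this proves (iii).

At time $\min(T,t_1)$ we have $|X_\perp u|=|u\wedge v|/|u|$, so (11) gives $\theta\ge\beta/(C\sigma_d^2)$. After $t_1$, the singular values of both layers stay in $[1/C,C]$, and $\int_{t_1}^\infty\|E\|\le C$. By Lemma A.1(c) and (3), $\theta$ then changes by a bounded factor. In either case,
$$\theta'\ge\beta/(C\sigma_d(T)^2).$$
By (8), $\sigma_d(T)\le C\min(1,e^{\tau-x})$. This proves (i). ∎

### B.5 Proof of Theorem 4.1

Discard the first period, so that we start from a state. Put $M=\lceil C_2\log T\rceil$ and $N_T=\lceil T^2\rceil$. Call a state *low* if $x<\tau-C_3M^2$. The constants $x_0$, $C_2$ and $C_3$ are chosen large, in that order.

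We claim that, from any state, with probability at least $1/C$ at most $CT$ of the next $N_T$ states are low. Steps 1–3 prove this.

**1. Entry.** Require $k_0$ easy tasks, so that the state is flat. Then wait for the first state with $z\le\tau$, which may be the present one. Until then, and within the horizon, Lemma B.1 gives $\delta\le(N_T+1)e^{-\tau}$, so no state is low. If the wait outlasts the horizon, we are done.

Otherwise, require $k_0$ more easy tasks. By Lemma B.2, the state is now flat with $x_0\le x=z\le\tau+C$. These requirements hold with probability at least $1/C$.

Number the following tasks $j=0,\dots,N_T$. Require that task $j$ has
$$\ell\le\min\{M,(x_0+j\log\lambda)/C_1\},$$
and that every $M$ consecutive tasks include both a flip and a non-flip. Flips are independent fair coins. By Lemma B.5 and a union bound, these requirements hold with conditional probability at least $1/2$.

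**2. Ascent.** While $z\le\tau-CM$, induction using Lemma B.6(ii) shows that state $j$ is flat with $x\ge x_0+j\log\lambda$. So this phase lasts at most $CT$ periods. By Lemma B.6(i), it ends at a flat state with $|z-\tau|\le CM$.

**3. Confinement.** Suppose Lemma B.6 has applied to every period since the ascent. Lemma B.1 gives
$$z\ge x-C,\qquad x'\ge\min(x,z')-\log2.\tag{13}$$
We derive three bounds.

- By (13) and (i), each period raises $(z-x)_+$ by at most $CM$. Each non-flip resets it to zero. Hence $|z-x|\le G$ for some $G\le CM^2$.
- After a flip, (i) gives $z'\le z+CM-2(z-G-\tau)_+\le\tau+G+CM$. Every other period raises $z$ by at most $CM$. Hence $z\le\tau+CM^2$.
- If (ii) applies, then $x'\ge x$. Otherwise the task is a flip with $z>\tau-CM$, and (iii), (13) and the first two bounds give $x'\ge\tau-CM^2$. Hence $x\ge\tau-CM^2$.

The constants here do not depend on the number of periods elapsed. For large $T$, the three bounds imply the hypothesis of Lemma B.6 for the next period. By induction they hold up to the horizon. This proves the claim.

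**4. Low states are rare.** Divide the stream into consecutive trials. A trial stops after $N_T$ states, or as soon as it has more low states than the claim allows. Each trial contains $O(T)$ low states, and has full length with conditional probability at least $1/C$. By the strong law for bounded martingale differences, low states almost surely have upper density at most $C/T$.

**5. The loss.** Consider a state that is not low. For a flip, (8) gives $L(t)\ge s^2/2-1/T$ for $t\le T-CM^2$. Enlarging $C$ replaces $1/T$ by any fixed multiple of it, so the second assertion of the theorem holds in the original units.

With conditional probability $1-O(1/T)$ we have $\ell\le M$. Also, (6) gives $\sigma_d\le2\sqrt s+C\delta$. By (5) and (7), after time $CM$ the loss is then $O(1/T)$ on a non-flip and at most $s^2/2+O(1/T)$ on a flip. The loss is bounded at all times.

The conditional expectation of $\bar L_n$ is therefore $s^2/4+O(M^2/T)$ at every state that is not low. Step 4 and the martingale strong law complete the proof. ∎

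## C Proofs for Delayed Reversal

Here $C$ depends only on $K$, and $s$ is large in terms of $K$ and $a$. After rotating inputs and outputs, $Y=s[I,0]$ and $J$ is diagonal. Write $U=[U_1,R]$, where $U_1$ has $K$ columns, and set
$$q=U_1-V,\qquad N=V^\top R,\qquad F=sI-V^\top U_1,\qquad\eta=\|q\|_F+\|N\|_F.$$
On the teacher $Y$, the residual is $E=[F,-N]$. We show that each period contracts $\eta$.

**Lemma C.1 (The clip).** *If $h=\sigma_K(V)\ge1$ just before a clip, then $\eta'\le\frac4h(\|q\|_F+\|N\|_F/h)$.*

*Proof.* Let $V=QH$ be the polar decomposition. Put
$$\mathcal U=\begin{pmatrix}0&U\\U^\top&0\end{pmatrix},\qquad Z=\begin{pmatrix}Q\\I_K\\0\end{pmatrix}.$$
The blocks of $\mathcal UZ-ZH$ are $q$, $q^\top Q$ and $N^\top H^{-1}$. Its Frobenius norm is thus at most $\sqrt2(\|q\|_F+\|N\|_F/h)$. Since $V'=Q$, the same computation gives $\eta'\le\sqrt2\|\mathcal U'Z-Z\|_F$.

The matrices $\mathcal U$ and $\mathcal U'$ have a common eigenbasis. Corresponding eigenvalues $\xi,\xi'$ satisfy $|\xi'|\le1$, and $\xi'\ge\min(\xi,1)$ when $\xi>0$. Hence $|\xi'-1|\le\frac2h|\xi-\mu|$ for every $\mu\ge h$. The entrywise argument for (2) gives $\|\mathcal U'Z-Z\|_F\le\frac2h\|\mathcal UZ-ZH\|_F$. ∎

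**Lemma C.2 (A full period).** *Suppose a period on $Y$ starts from clipped weights with $V^\top V=I$ and $\eta\le C/s$. Then the next weights have $V'^\top V'=I$ and $\eta'\le s^{-1/4}\eta$.*

*Proof.* In this proof $\eta$ denotes its initial value.

**1. Comparison.** Let $\dot\rho=e\rho$, with $e=s-\rho^2$ and $\rho(0)=1$. Then
$$\bar V=\rho V_0,\qquad\bar U=[\rho V_0,\,(I-V_0V_0^\top)R_0]\tag{14}$$
is a solution with residual $[eI,0]$. It starts within distance $\eta$ of $(U,V)$.

Put $t_*=\log(s)/s\le T$. On $[0,t_*]$, Lemma A.1(d) gives $\zeta\le2\rho\eta$ as long as $\zeta\le1$. Since $2\rho\eta\le C/\sqrt s$, the bound holds throughout. Consequently $\|E-\bar E\|_F\le3\rho\zeta\le C$ on this interval.

The explicit solution $\rho^2=s/(1+(s-1)e^{-2st})$ gives $e(t_*)\le1$. So for $t\ge t_*$, Lemma A.1(a,b) gives $\sigma_K(V)^2\ge s/2$ and $\|E\|+e\le Ce^{-s(t-t_*)/2}$. With $g=\|F-eI\|$, we conclude that
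$$\int_0^Tg\le1,\qquad\sigma_K(V)\ge\rho/2\quad\text{on }[0,T].$$

**2. Transverse estimates.** The flow gives $\dot R=-BR$, so $\|R\|\le1$. It also gives
$$\dot q=V(q^\top V-V^\top q)-qF^\top+RN^\top,$$
$$\dot N=Fq^\top R+FN-NR^\top R-V^\top VN.$$
The first term of $\dot q$ has nonpositive inner product with $q$, and $e\ge0$. Hence
$$\tfrac d{dt}\|q\|_F\le g\|q\|_F+\|N\|_F,$$
$$\tfrac d{dt}\|N\|_F\le(e+g)(\|q\|_F+\|N\|_F)-\tfrac14\rho^2\|N\|_F.$$

Since $\rho\ge1$, the function $\Phi=\|q\|_F+4\|N\|_F/\rho$ satisfies $\dot\Phi\le(5g+4\dot\rho/\rho^2)\Phi$. The coefficient has integral at most $9$, so $\Phi(T)\le C\eta$. Lemma C.1 now gives $\eta'\le C\eta/\sqrt s\le s^{-1/4}\eta$. Finally, $\sigma_K(V)\ge1$ at time $T$, so $V'^\top V'=I$. ∎

*Proof of Theorem 4.2.* At the end of the first period, $\|E\|_F\le1$. Thus $\|N\|_F\le1$ and $\sigma_K(V)^2\ge s-2$. The identity
$$(s+B)q=UE^\top-VF+\Delta V$$
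gives $\|q\|_F\le C/\sqrt s$. By Lemma C.1, $\eta\le C/s$ after the first clip. By Lemma C.2, $\eta\le s^{-n/4}$ at the switch.

At the switch, start a reference network at (14) with $\rho=1$. Train it on $JY$ and clip it at the same times as the true network. Its layers initially have singular values in $[a/2,1]$, because $\eta\le a/2$.

The reference keeps the form $\bar V=V_0\rho$, $\bar U=[V_0\rho,\bar R]$, where $\rho$ is now a positive diagonal matrix and $V_0^\top\bar R=0$. Indeed, the flow fixes $\bar R$ and gives $\dot\rho=\rho(sJ-\rho^2)$. Clipping acts separately on $\rho$ and on the nonzero singular values of $\bar R$. Hence, at all times,
$$\|\bar E\|_F=\|sJ-\rho^2\|_F\ge s\sqrt k.$$

It remains to bound the distance $\zeta$ between the two networks. Between clips it grows at rate at most $s+1$, by Lemma A.1(d). Just before a clip, the reference has all singular values at least $b=\frac a2e^{-(s+1)T}$.

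If $\zeta\le b/2$, both networks have full-rank layers with singular values at least $b/2$. The odd extension of the clipping function, with value $0$ at $0$, is $(2/b)$-Lipschitz on $\{0\}\cup\{|\xi|\ge b/2\}$. Applying (2) to the symmetric dilations shows that the clip multiplies $\zeta$ by at most $2/b$.

A full period therefore multiplies $\zeta$ by at most $\frac4ae^{2(s+1)T}\le e^{4sT}$, where we used $e^{sT}\ge s\ge4/a$. By induction, $\zeta(t)\le s^{-n/4}e^{4st}$ as long as the right side is at most $1$. That condition also ensures $\zeta\le b/2$ before each clip.

For $t\le n\log(s)/(32s)$ we obtain $\zeta\le s^{-n/8}$, and so
$$\|E\|_F\ge s\sqrt k-C\sqrt s\,\zeta\ge s\sqrt k\,(1-s^{-n/8}).$$
Undoing the normalization proves the theorem. ∎
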